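# Conditions for the Existence of Merit Functions without Spurious Local Minimizers for the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The merit function approach replaces a second-order cone complementarity problem by the minimization of $\psi(\zeta,F(\zeta))$, where $\psi$ does not depend on the mapping $F$. Chen obtained error bounds and bounded level sets for this approach when strong monotonicity is weakened to the uniform $P^*$-property. A descent method also needs local minimizers to be solutions. We prove that, in dimension $n\ge3$, no continuous $\psi$ guarantees this under the uniform $P^*$-property, even for smooth Lipschitz mappings. Among symmetric cones, such a $\psi$ exists only for the polyhedral ones. We then introduce a scale of conditions running from strong monotonicity ($\theta=0$) to the uniform $P^*$-property ($\theta=1$). For $n\ge3$ and $0<\theta<1$, there are continuous $\psi$ without spurious local minimizers for all $C^1$ mappings in the class. If such a $\psi$ is locally at most a multiple of the natural residual, the best Hölder exponent with which it can bound that residual is exactly $(2-2\theta)/(3-2\theta)$.

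**Keywords** Error bounds · Local minimizers · Merit functions · Second-order cones · Symmetric cones · Uniform $P^*$-property

## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a point $\zeta$ such that $(\zeta,F(\zeta))$ belongs to
$$\mathcal C:=\{(x,y)\mid x\in\mathcal K,\ y\in\mathcal K,\ \langle x,y\rangle=0\},$$
where $\mathcal K:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}\mid\|\bar x\|\le x_0\}$. We assume $n\ge3$ throughout, since $\mathcal K$ is polyhedral otherwise.

By a *merit function* we mean any continuous $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ whose zero set is $\mathcal C$. It turns the SOCCP into
$$\min_{\zeta\in\mathbb R^n}f(\zeta):=\psi(\zeta,F(\zeta)).\tag{1}$$
The standard example [1, 2] is the Fischer–Burmeister function
$$\psi_{\rm FB}(x,y)=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2,$$
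where powers refer to the Jordan product $x\circ y=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x)$. Three properties make (1) useful. The function $f$ should have bounded level sets, it should provide an error bound, and it should have no *spurious* local minimizers, that is, none with $f>0$.

On the nonnegative orthant, none of these properties requires monotonicity. In particular, Facchinei and Soares [3] proved that all stationary points of the Fischer–Burmeister merit function are solutions when $F$ is a $C^1$ $P_0$-function. For the SOCCP, Chen and Tseng [2] proved this for monotone mappings. Pan and Chen [4] extended it to the Cartesian $P_0$-property, which for a single cone is again monotonicity. Kong, Tunçel and Xiu [5] studied the stationary points of the implicit Lagrangian on symmetric cones. Each of these results concerns a particular $\psi$.

Conditions weaker than strong monotonicity on a single cone were developed in [6–8]. Chen [9] showed that one of them, the uniform $P^*$-property, yields error bounds and bounded level sets for functions such as
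$$\widehat{\psi_{\rm YF}}(x,y)=\tfrac12\|(x\circ y)_+\|^2+\psi_{\rm FB}(x,y),$$
where $(\cdot)_+$ is the projection onto $\mathcal K$. He also asked whether any condition lies between strong monotonicity and the uniform $P^*$-property. On the orthant, the latter is the usual uniform $P$-property, so one would expect the third requirement to hold for a suitable $\psi$.

We show that it holds for none, and we determine where the breakdown occurs.

- Every merit function has a strict spurious local minimizer for some smooth Lipschitz mapping with the uniform $P^*$-property (Theorem 3.1). The same is true on every nonpolyhedral symmetric cone, including the semidefinite cones of order at least two (Theorem 3.2).
- There is a scale of distinct conditions $P^*_\theta$, $0\le\theta\le1$, joining strong monotonicity to the uniform $P^*$-property. A merit function without spurious local minimizers for all $C^1$ mappings of the class exists if and only if $\theta<1$.
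- For $0<\theta<1$, the best error bound exponent of such a function, in the sense of Definition 2.2, is
$$\gamma_\theta:=\frac{2-2\theta}{3-2\theta}$$
(Theorems 4.1 and 5.1). The best exponent is $1$ at $\theta=0$. It falls below $2/3$ as soon as $\theta>0$, and it tends to $0$ as $\theta\to1$.

The negative results require no smoothness, symmetry or formula for $\psi$. The function that attains $\gamma_\theta$ is continuous; we do not claim that it is differentiable.

## 2 Preliminaries

We use standard facts on the spectral factorization [1]. The spectral values of $x$ are $\lambda_1(x)=x_0-\|\bar x\|$ and $\lambda_2(x)=x_0+\|\bar x\|$. Both are $\sqrt2$-Lipschitz. A unit vector $\omega$ with $\bar x=\|\bar x\|\omega$ is called a *frame* of $x$. With $e_1=\frac12(1,-\omega)$ and $e_2=\frac12(1,\omega)$, we have $x=\lambda_1e_1+\lambda_2e_2$, and $e=e_1+e_2$ is the identity element.

Once a frame is fixed, we write any $y\in\mathbb R^n$ as
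$$y=[y_1,y_2,y_\perp]:=y_1e_1+y_2e_2+(0,y_\perp),$$
where $y_1=y_0-\langle\bar y,\omega\rangle$, $y_2=y_0+\langle\bar y,\omega\rangle$ and $y_\perp\perp\omega$. Then
$$\langle v,y\rangle=\tfrac12(v_1y_1+v_2y_2)+\langle v_\perp,y_\perp\rangle,\qquad \det y:=\lambda_1(y)\lambda_2(y)=y_1y_2-\|y_\perp\|^2,$$
and $y\in\mathcal K$ if and only if $y_1,y_2,\det y\ge0$.

The linear map $L_wy:=w\circ y$ is symmetric, and $\langle d\circ y,w\rangle=\langle d,L_wy\rangle$. For $w=(1,\tau\omega)$,
$$L_wy=[(1-\tau)y_1,\ (1+\tau)y_2,\ y_\perp].\tag{2}$$

If $(x,y)\in\mathcal C$, then $x\circ y=0$. If both vectors are also nonzero, they lie on the boundary of $\mathcal K$, and $x$ is a positive multiple of $(y_0,-\bar y)=[y_2,y_1,-y_\perp]$.

**Definition 2.1** Let $0\le\theta\le1$. A continuous mapping $F$ has the *uniform $P^*_\theta$-property* if there is $\rho>0$ such that
$$\max_{|\tau|\le\theta}\big\langle(\zeta-\xi)\circ(F(\zeta)-F(\xi)),\ (1,\tau\omega)\big\rangle\ge\rho\|\zeta-\xi\|^2\tag{3}$$
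for all $\zeta,\xi$ and every frame $\omega$ of $\xi$.

The condition weakens as $\theta$ grows. For $\theta=0$ it is strong monotonicity. For $\theta=1$ it is the uniform $P^*$-property of [9, Definition 2.1(g)]. Requiring every frame when $\bar\xi=0$ is no restriction, by continuity.

Our counterexamples belong to the class $\mathcal F_\theta$ of $C^\infty$ mappings that satisfy (3) and for which $F(\zeta)-\zeta$ is constant outside a bounded set. Such mappings are globally Lipschitz.

**Definition 2.2** Let $\psi$ be a merit function.

(a) It is *$\theta$-reliable* if (1) has no spurious local minimizer for any $C^1$ mapping with the uniform $P^*_\theta$-property.

(b) It *has exponent* $\gamma\in(0,1]$ if on each bounded set there is a constant $c$ with
$$\psi\le c\operatorname{dist}(\cdot,\mathcal C),\qquad \operatorname{dist}(\cdot,\mathcal C)\le c\,\psi^\gamma.\tag{4}$$

The first inequality in (4) is a normalization. It is needed because all positive powers of $\psi$ give the same local minimizers.

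The distance to $\mathcal C$ is equivalent to the norm of the natural residual $\phi=x-(x-y)_+$. Indeed, $\phi$ is Lipschitz, it vanishes on $\mathcal C$, and $(x-\phi,y-\phi)\in\mathcal C$.

The next proposition shows that the problems considered here are well posed. It applies the calculation of [9, Proposition 3.1] to Robinson's normal map [10].

**Proposition 2.1** *Let $F$ have the uniform $P^*$-property. Then $N(z):=F(z_+)+z-z_+$ is a homeomorphism of $\mathbb R^n$, and the SOCCP has a unique solution $\zeta^*$. If $F$ is Lipschitz, there is $c$ such that*
$$\|\zeta-\zeta^*\|\le c\operatorname{dist}((\zeta,F(\zeta)),\mathcal C)\qquad\forall\zeta\in\mathbb R^n.$$

*Proof* Put $x=z_+$ and $y=x-z$, and define $x',y'$ from $z'$ in the same way. In a frame of $z'$, the vectors $x'\circ e_i$ and $y'\circ e_i$ are nonnegative multiples of $e_i$. Hence
$$\langle(x-x')\circ(y-y'),e_i\rangle=-\langle y,x'\circ e_i\rangle-\langle x,y'\circ e_i\rangle\le0.$$
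Since $F(x)-F(x')=y-y'+N(z)-N(z')$, inequality (3) gives
$$\rho\|x-x'\|\le2\|N(z)-N(z')\|.$$
Together with $z=N(z)+z_+-F(z_+)$, this shows that $N$ is injective and proper. By invariance of domain, it is a homeomorphism onto $\mathbb R^n$. The solutions of the SOCCP are the points $z_+$ with $N(z)=0$.

For the last claim, take $z=\zeta-F(\zeta)$ and $\phi=\zeta-z_+$. Then $N(z)=F(z_+)-F(\zeta)+\phi$. If $\ell$ is a Lipschitz constant of $F$, we obtain $\|\zeta-\zeta^*\|\le(1+2(\ell+1)/\rho)\|\phi\|$. □

## 3 Nonexistence under the Uniform $P^*$-Property

We first convert reliability into a condition on the sets $S_\varepsilon:=\{\psi\le\varepsilon\}$.

Recall from [11] that $\nu$ is a *proximal normal* to a closed set $S$ at $z\in S$ if there is $M_0\ge0$ with $\langle\nu,z'-z\rangle\le M_0\|z'-z\|^2$ for all $z'\in S$ near $z$. If a $C^2$ function has a local maximum on $S$ at $z$, its gradient there is a proximal normal.

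**Lemma 3.1** *Let $\psi$ be a merit function and $\varepsilon>0$. Let $(a,b)$ be a proximal normal to $S_\varepsilon$ at $(x,y)$, where $\bar x\ne0$. Suppose that*
$$\langle a,L_w^{-1}b\rangle<0\quad\text{for some }w=(1,\tau\bar x/\|\bar x\|)\text{ with }|\tau|\le\theta,\ |\tau|<1.\tag{5}$$
*Then there is $F\in\mathcal F_\theta$ for which $x$ is a strict local minimizer of $f$ and $f(x)=\varepsilon$.*

*Proof* Put $u=L_w^{-1}b$. The BFGS-type matrix
$$B=I-\frac{uu^T}{\|u\|^2}-\frac{aa^T}{\langle a,u\rangle}$$
is symmetric positive definite and satisfies $Bu=-a$. Thus $A:=L_w^{-1}B$ satisfies $A^Tb=-a$. Choose $m>0$ with $B\succeq3mI$ and $L_w\succeq3mI$, and choose $M$ with
$$M\|b\|^2>M_0\big(1+(\|A\|+1)^2\big).$$

Since $\int_0^1ds/s=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|s\chi'(s)|\,\|B-L_w\|\le m$. For small $t>0$, define
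$$F(x+d)=y+d+\chi(\|d\|/t)\big((A-I)d+M\|d\|^2b\big).$$

We verify (3). The matrix $L_wF'$ differs from $(1-\chi)L_w+\chi B$ by at most $m+O(t)$ in norm. For small $t$, integration along segments therefore gives
$$\langle\zeta-\xi,\ L_w(F(\zeta)-F(\xi))\rangle\ge m\|\zeta-\xi\|^2\qquad\forall\zeta,\xi.\tag{6}$$
The Lipschitz constant of $F$ is bounded independently of $t\le1$. Hence there is $t_1>0$, independent of $t$, with the following property: when $\|\xi-x\|\le t_1$, inequality (6) holds with $w$ replaced by $(1,\tau\bar\xi/\|\bar\xi\|)$ and $m$ by $m/2$.

Now let $\|\xi-x\|>t_1\ge2t$. If $\|\zeta-x\|\ge t$, then $F(\zeta)-F(\xi)=\zeta-\xi$. Otherwise $\|\zeta-\xi\|\ge t_1/2$ and $F(\zeta)-F(\xi)=\zeta-\xi+O(t)$. For small $t$, the choice $\tau=0$ gives (3) in both cases. Thus $F\in\mathcal F_\theta$.

For small $d\neq0$, we have $\|F(x+d)-y\|\le(\|A\|+1)\|d\|$ and
$$\langle a,d\rangle+\langle b,F(x+d)-y\rangle=M\|b\|^2\|d\|^2.$$
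By the choice of $M$, the point $(x+d,F(x+d))$ is not in $S_\varepsilon$. Hence $f(x+d)>\varepsilon\ge f(x)$, and continuity gives $f(x)=\varepsilon$. □

**Theorem 3.1** *Let $n\ge3$ and let $\psi$ be any merit function. For every sufficiently small $\varepsilon>0$, there is $F\in\mathcal F_1$ such that $f$ has a strict local minimizer in $\operatorname{int}\mathcal K$ with value $\varepsilon$. If $\psi$ dominates a positively homogeneous merit function, this holds for every $\varepsilon>0$.*

*Proof* Choose orthogonal unit vectors $\omega^\circ,\nu\in\mathbb R^{n-1}$, and put
$$\xi=(2,\omega^\circ),\qquad k=(1,\nu),\qquad y^\circ=(1,-\nu).$$
Then $(k,y^\circ)\in\mathcal C$, and $k_1=k_2=1$ in the frame of $\xi$.

Let $h(x)=\langle x,\xi\rangle-\beta\|x\|\|\xi\|$. Take $\beta<1$ so close to $1$ that $h\le1$ on the unit ball, and that every $x\ne0$ with $h(x)\ge0$ satisfies
$$x\in\operatorname{int}\mathcal K,\qquad\bar x\ne0,\qquad k_1,k_2\ge\tfrac12\ \text{ in the frame of }x.$$
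Consider the compact set
$$D=\{(x,y)\mid h(x)\ge0,\ \|x\|\le1,\ \|y-y^\circ\|\le\tfrac18\}.$$
On $\mathcal C\cap D$ we have $y\in\mathcal K\setminus\{0\}$, and hence $x=0$. By compactness, for all small $\varepsilon$,
$$\|x\|<1\quad\text{and}\quad\langle k,y\rangle>-\tfrac1{128}\qquad\text{on }S_\varepsilon\cap D.\tag{7}$$

Since $\psi(0,y^\circ)=0$, there is $t>0$ with $(t\xi,y^\circ)\in S_\varepsilon\cap D$. Choose $\delta>0$ so small that
$$\Phi(x,y):=\delta\log h(x)-\langle k,y\rangle-\|y-y^\circ\|^2$$
exceeds $-\frac1{128}$ at this point. By (7), $\Phi<-\frac1{128}$ at points of $S_\varepsilon\cap D$ with $\|y-y^\circ\|=\frac18$. Also, $\Phi\to-\infty$ as $h(x)\to0$. Thus $\Phi$ attains its maximum over $S_\varepsilon\cap D$ at an interior point $(x,y)$ of $D$. At this point,
$$a=\delta\nabla h(x)/h(x),\qquad b=-k-2(y-y^\circ)$$
form a proximal normal to $S_\varepsilon$.

We work in the frame of $x$. Euler's identity for $h$ gives
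$$\tfrac12\big(a_1\lambda_1(x)+a_2\lambda_2(x)\big)=\langle a,x\rangle=\delta>0,$$
so $a_i>0$ for some $i$. Moreover, $b_1,b_2\le-\frac12+\frac{\sqrt2}4<0$. By (2),
$$\langle a,L_w^{-1}b\rangle=\frac{a_1b_1}{2(1-\tau)}+\frac{a_2b_2}{2(1+\tau)}+\langle a_\perp,b_\perp\rangle,$$
which tends to $-\infty$ at one end of the interval $-1<\tau<1$. Lemma 3.1 now applies.

Finally, suppose that $\psi$ dominates a positively homogeneous merit function, and let $\varepsilon>0$ be arbitrary. For small $s>0$, the set $sS_\varepsilon$ satisfies (7) and is a closed neighborhood of $\mathcal C$. The argument above applies to it, and (5) is unchanged when the set is scaled back. □

The last assertion covers $\psi_{\rm FB}$ and $\widehat{\psi_{\rm YF}}$. Since the spurious minimizer lies in $\operatorname{int}\mathcal K$, adding the constraint $\zeta\in\mathcal K$ to (1) does not remove it.

Now let $V$ be a Euclidean Jordan algebra of rank $r$, with the trace inner product and cone of squares $K$ [12]. Merit functions are defined as before. The uniform $P^*$-property means that, for some $\rho>0$,
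$$\max_i\langle(\zeta-\xi)\circ(F(\zeta)-F(\xi)),e_i\rangle\ge\rho\|\zeta-\xi\|^2$$
for all $\zeta,\xi$ and every Jordan frame $e_1,\dots,e_r$ of $\xi$.

**Theorem 3.2** *A symmetric cone $K$ admits a merit function without spurious local minimizers for all $C^1$ mappings with the uniform $P^*$-property if and only if $K$ is polyhedral. If $K$ is not polyhedral, every merit function has a strict spurious local minimizer for some Lipschitz $C^\infty$ mapping with this property.*

*Proof* If $K$ is polyhedral, then $V$ is $\mathbb R^r$ with the componentwise product, and the mappings in question are uniform $P$-functions. By the result of [3] quoted in Sect. 1, $\psi_{\rm FB}$ has the required property.

Otherwise, fix a Jordan frame. Some off-diagonal Peirce space, say $V_{12}$, is nonzero, and it contains an element $z$ with $z^2=e_1+e_2$ [12, Chap. IV]. Put
$$\xi=\sum_i i\,e_i,\qquad k=e+z,\qquad y^\circ=e_1+e_2-z.$$
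Then $k,y^\circ\in K$, $\langle k,y^\circ\rangle=0$, $\|y^\circ\|=2$, and $\langle k,e_i\rangle=1$ for all $i$. For directions close to that of $\xi$, the eigenvalues are positive and distinct, so the frame $e_i(x)$ is continuous.

Repeat the maximization in the proof of Theorem 3.1. It gives a proximal normal $(a,b)$ at a point $(x,y)$, and an index $i$, such that
$$a_i:=\langle a,e_i(x)\rangle>0>\langle b,e_i(x)\rangle=:b_i.$$
For $0<\sigma<1$, let $w(x)=e-(1-\sigma)e_i(x)$. The map $L_{w(x)}$ has eigenvalue $\sigma$ on $\mathbb Re_i(x)$, and eigenvalues at least $\frac12$ on the orthogonal complement. Hence
$$\langle a,L_{w(x)}^{-1}b\rangle=a_ib_i/\sigma+O(1)<0$$
for small $\sigma$.

The proof of Lemma 3.1 now applies, with the weight $w(\cdot)$ at base points near $x$ and the weight $e$ elsewhere. Each weight is a combination of the frame of the base point with coefficients in $[0,1]$. The resulting inequalities therefore imply the uniform $P^*$-property, with the modulus divided by $r$. □

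## 4 Limits on Error Bounds

We return to $\mathcal K$ and take $0<\theta<1$. Near a point $(0,y^\circ)\in\mathcal C$, the nonzero vectors complementary to $y^\circ$ form a ray. We measure the angular width of $S_\varepsilon$ around this ray at distance $r$ from the axis.

If (5) never occurs, the boundary of $S_\varepsilon$ on one side forces this width to decay no faster than about $r^{-(1-\theta)}$. The boundary on the other side forces it to decay at least about as fast as $r^{-1}$. When $\gamma>\gamma_\theta$, there is a range of $r$ in which both requirements apply.

**Theorem 4.1** *Let $n\ge3$ and $0<\theta<1$, and let $\psi$ be a merit function with exponent $\gamma>\gamma_\theta$. For every sufficiently small $\varepsilon>0$, there is $F\in\mathcal F_\theta$ such that $f$ has a strict local minimizer with value $\varepsilon$.*

*Proof* By Lemma 3.1, it is enough to find a proximal normal satisfying (5). Suppose that there is none, for a sequence of values $\varepsilon\to0$.

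*Step 1: notation.* Fix $\gamma'\in(\gamma_\theta,\gamma)$. Since $(1-\theta)(1/\gamma_\theta-1)=\frac12$, we can choose $\mu,\mu',\beta$ with
$$1-\theta<\mu<\mu'<1,\qquad\mu(1/\gamma'-1)<\beta<\tfrac12.\tag{8}$$
Let $\varphi_0\in(0,1)$ be a small constant, depending only on $\theta,\mu,\mu'$ and specified in Step 2. Let $c\ge1$ be a constant in (4) for the ball of radius $4$. Put
$$\eta=\varepsilon/c,\qquad R=c\varepsilon^\gamma,\qquad T=\varepsilon^{\gamma'}.$$
Then $\eta<T$ and $R/T\to0$.

Fix a unit vector $\nu$, and let $k=(1,\nu)$ and $y^\circ=(1,-\nu)$. Write $r=\|\bar x\|$, and let $\varphi$ be the angle between $\bar x$ and $\nu$. Define
$$Z=\{(x,y)\in S_\varepsilon\mid\|x\|\le1,\ \|y-y^\circ\|\le\tfrac12,\ r>0,\ 0<\varphi<\varphi_0\}.$$
Each $(x,y)\in Z$ is within $R$ of some $(x^*,y^*)\in\mathcal C$, and $y^*\ne0$. Consequently,
$$|\lambda_1(x)|\le2R,\qquad\lambda_1(y)\ge-2R.\tag{9}$$
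If $r>R$, then also $x^*\ne0$, and so
$$|\lambda_1(y)|\le2R,\qquad\operatorname{dist}(\bar x,-\mathbb R_+\bar y^*)\le R.\tag{10}$$
Finally, set
$$\Theta(\varphi)=\log\varphi+\log(\varphi_0-\varphi),\qquad H(x,y)=\Theta(\varphi)-\|y-y^\circ\|^2/T,$$
and let $m(s)\le0$ be the supremum of $H$ over the points of $Z$ with $r=s$.

*Step 2: a comparison principle.* Let $(r_1,r_2,\tilde\mu)$ be one of the triples
$$(\eta,T,\mu),\qquad(T,2T,\mu),\qquad(2T,T,\mu').$$
Let $z\in Z$ have $r=r_1$ and $|\lambda_1(y)|\le2R$, and put $\Gamma=H(z)+\tilde\mu\log(r_1/r_2)$. We claim that, for small $\varepsilon$,
$$\Gamma\ge\beta\log T\quad\Longrightarrow\quad m(r_2)\ge\Gamma-4R/T.\tag{11}$$

Let $\sigma$ be the sign of $r_2-r_1$. Put $J=(r_1/2,r_2]$ if $\sigma=1$, and $J=[r_2,2r_1)$ if $\sigma=-1$. Choose a monotone $C^2$ function $P\ge0$ on $J$ that vanishes between $r_1$ and $r_2$ and tends to $+\infty$ at the open end. Then $G(r):=\tilde\mu\log(r/r_2)-P(r)$ satisfies
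$$G\le2,\qquad\sigma rG'(r)\ge\sigma\tilde\mu.$$

Maximize
$$\Phi(x,y)=H(x,y)+G(r)-\sigma\lambda_1(y)/T$$
over the points of $Z$ with $r\in J$. The superlevel sets are compact, so a maximizer $(x,y)$ exists. Its value is at least $\Phi(z)\ge\Gamma-2R/T$.

By (9) and (10), $-\sigma\lambda_1(y)\le2R$. Thus (11) follows if $r=r_2$ at the maximizer. In any case, $H(x,y)\ge\beta\log T-3$. All three terms of $H$ are nonpositive and $\beta<\frac12$, so
$$\varphi\ge T^\beta\exp(-3),\qquad\|y-y^\circ\|=O\big(\sqrt{T\log(1/T)}\big)=o(\varphi).\tag{12}$$
Also $\|x\|<1$, by (9) and $r\le4T$.

Suppose that $r\ne r_2$. Then $(x,y)$ is a local maximizer of $\Phi$ on $S_\varepsilon$. The corresponding proximal normal is
$$a=\nabla_x\big(\Theta(\varphi)+G(r)\big),\qquad b=-\sigma v/T,$$
where $v=\nabla\lambda_1(y)+2\sigma(y-y^\circ)=k+o(\varphi)$. Since (5) fails,
$$\sigma\langle a,L_w^{-1}v\rangle\le0\qquad\text{for all }|\tau|\le\theta.\tag{13}$$

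In the frame of $x$, we have $k=[1-\cos\varphi,\ 1+\cos\varphi,\ k_\perp]$ with $\|k_\perp\|=\sin\varphi$. The derivatives of $r$ and $\varphi$ in a direction $d$ are $(d_2-d_1)/2$ and $-\langle d_\perp,k_\perp\rangle/(r\sin\varphi)$, respectively. Hence, for small $\varepsilon$,
$$r\langle a,L_w^{-1}v\rangle=-\varphi\Theta'(\varphi)\big(1+O(\varphi_0)\big)+\frac{rG'(r)}{1+\tau}\big(1+O(\varphi_0)\big),\tag{14}$$
where the implied constants depend only on $\theta$. Note that $\varphi\Theta'(\varphi)=1-\varphi/(\varphi_0-\varphi)\le1$.

If $\sigma=1$, take $\tau=-\theta$. Then (14) is at least $-1+\mu/(1-\theta)-O(\varphi_0)$.

If $\sigma=-1$, take $\tau=0$. Here $r\ge T$, so (10) and (12) give $\varphi\to0$ and $\varphi\Theta'(\varphi)\to1$. Then (14) is at most $-1+\mu'+O(\varphi_0)+o(1)$.

By (8), we can fix $\varphi_0$ so that the first bound is positive and the second is negative. Both contradict (13), which proves (11).

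*Step 3: the contradiction.* Since $n\ge3$, there is $x=(0,\bar x)$ with $r=\eta$ and $\varphi=\varphi_0/2$. By (4), $(x,y^\circ)\in Z$. For this point and the first triple,
$$\Gamma=\mu(1/\gamma'-1)\log T+O(1).$$
Thus (8) and (11) give $m(T)-\beta\log T\to+\infty$.

We may therefore apply (11) with the second triple and then with the third, at points where $H$ approaches its supremum. This gives
$$m(2T)\ge m(T)-\mu\log2-4R/T,\qquad m(T)\ge m(2T)+\mu'\log2-4R/T.$$
Both suprema are finite. Adding the inequalities, we obtain $(\mu'-\mu)\log2\le8R/T$, which is false for small $\varepsilon$. □

**Corollary 4.1** *For $n\ge3$, neither $\psi_{\rm FB}$ nor $\widehat{\psi_{\rm YF}}$ is $\theta$-reliable for any $\theta\in(0,1]$.*

*Proof* By [13], $\psi_{\rm FB}^{1/2}$ lies between two positive multiples of the norm of the natural residual, so it has exponent $1$. The same holds for $\widehat{\psi_{\rm YF}}^{1/2}$, because $x\circ y$ is locally Lipschitz and vanishes on $\mathcal C$. Apply Theorems 3.1 and 4.1. □

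## 5 A Merit Function with the Optimal Error Bound

Fix $0<\theta<1$, and put $p=2(1-\theta)$ and $\kappa=(1-\theta)/4$. Then $\gamma_\theta=p/(1+p)<\frac23$. We construct the merit function from its level sets.

Let $\varepsilon>0$ and $\lambda_1(x)\ge-\varepsilon$. Write $\lambda_i=\lambda_i(x)$ and
$$\Delta=\lambda_2-\lambda_1,\qquad\alpha=\varepsilon-\lambda_1.$$
All coordinates below refer to the frame of $x$.

If $\lambda_2\le\varepsilon$, put $\delta=(\Delta/\alpha)^p\in[0,1]$, with $\delta=0$ when $\Delta=0$. Define the linear map
$$\Lambda z=[z_1+\delta z_2,\ z_2,\ \sqrt{1-\delta}\,z_\perp].$$
The cone
$$\Lambda\mathcal K=\{y\mid y_2\ge0,\ y_1\ge\delta y_2,\ \|y_\perp\|^2\le(1-\delta)y_2(y_1-\delta y_2)\}\tag{15}$$
decreases from $\mathcal K$ to $\mathbb R_+e_1+\mathbb R_+e$ as $\delta$ increases from $0$ to $1$. Set
$$Y_\varepsilon(x)=\begin{cases}\Lambda\mathcal K,&\lambda_2\le\varepsilon,\\ \mathbb R_+e_1,&\lambda_1\le\varepsilon<\lambda_2,\\ \{0\},&\varepsilon<\lambda_1.\end{cases}$$

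If $\lambda_1\le\varepsilon$ and $\Delta>0$, put $\beta=\kappa\alpha/(\alpha+\Delta)$ and
$$W_\varepsilon(x)=\{y\mid y_1\ge0,\ 0\le y_2\le\varepsilon,\ \|y_\perp\|^2\le\beta y_1y_2\}.$$
Otherwise let $W_\varepsilon(x)$ be empty. With $\mathbb B$ the closed unit ball, define
$$E_\varepsilon(x)=\big(Y_\varepsilon(x)+2\varepsilon\mathbb B\big)\cup W_\varepsilon(x),$$
$$\Sigma_\varepsilon=\{(x,y)\mid\lambda_1(x)\ge-\varepsilon,\ \operatorname{dist}(y,E_\varepsilon(x))\le\varepsilon\},$$
$$g(x,y)=\inf\{\varepsilon>0\mid(x,y)\in\Sigma_\varepsilon\}.$$

**Lemma 5.1** *The set-valued map $E_\varepsilon$ has closed graph. The function $g$ is finite and continuous, and $\{g\le\varepsilon\}=\Sigma_\varepsilon=\varepsilon\Sigma_1$.*

*Proof* At points with $\Delta>0$, closedness follows from (15), the definition of $W_\varepsilon$, and the inclusions $\{0\}\subset\mathbb R_+e_1\subset\Lambda\mathcal K$. If $\Delta=0$ and $\lambda_1\le\varepsilon$, then $Y_\varepsilon(x)=\mathcal K$, which contains all values of $Y_\varepsilon$ and $W_\varepsilon$. Where $\lambda_1>\varepsilon$, the map is constant. Thus the graph is closed, and so is $\Sigma_\varepsilon$. The identity $\Sigma_\varepsilon=\varepsilon\Sigma_1$ is immediate.

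Let $\varepsilon<\varepsilon'$ and $x^j\to x$. Every point of $E_\varepsilon(x)$ is a limit of points of $E_{\varepsilon'}(x^j)$, for the following reasons.

- If $\lambda_2\le\varepsilon$, the map $\Lambda$ associated with $\varepsilon'$ is continuous near $x$, and $Y_\varepsilon(x)\subset Y_{\varepsilon'}(x)$.
- If $\lambda_1\le\varepsilon<\lambda_2$, the frame is continuous near $x$, and $\mathbb R_+e_1(x^j)\subset Y_{\varepsilon'}(x^j)$ for large $j$.
- For $W_\varepsilon$, the frame is continuous near $x$, and $\beta$ is strictly increasing in $\varepsilon$.

Hence $\Sigma_\varepsilon\subset\operatorname{int}\Sigma_{\varepsilon'}$. This inclusion, closedness, scaling and $0\in\Sigma_\varepsilon$ give the remaining assertions. □

**Lemma 5.2** *We have $\operatorname{dist}(\cdot,\mathcal C)\le5g$ everywhere. On each bounded set, $g\le c\operatorname{dist}(\cdot,\mathcal C)^{\gamma_\theta}$ for some $c$.*

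*Proof* If $y\in Y_\varepsilon(x)$, then $(x,y)$ is within $\varepsilon$ of $\mathcal C$. In the three cases of the definition, use the points $(0,y)$, $(\lambda_2e_2,y)$ and $(x,0)$.

Let $y\in W_\varepsilon(x)$. Then $\|x-\Delta e_2\|\le\varepsilon$. Since $\beta\le\varepsilon/\Delta$, we also have $\|y_\perp\|^2\le\varepsilon^2y_1/\Delta$. If $y_1\le\Delta$, the point $(\Delta e_2,y_1e_1)\in\mathcal C$ is within $3\varepsilon$ of $(x,y)$. If $y_1>\Delta$, put
$$y'=[y_1,\ \|y_\perp\|^2/y_1,\ y_\perp],\qquad x'=(\Delta/y_1)[y'_2,\ y_1,\ -y_\perp].$$
Then $(x',y')\in\mathcal C$, $\|y-y'\|\le\varepsilon$ and $\|x'-\Delta e_2\|\le2\varepsilon$. Thus the graph of $E_\varepsilon$ lies within $4\varepsilon$ of $\mathcal C$, which proves the first claim.

For the second claim, let $(x,y)$ be within $\eta$ of $(x^*,y^*)\in\mathcal C$, where $\|y^*\|\le M$. Since $g$ is continuous, it suffices to treat $0<\eta\le1$. Put $\varepsilon=N\eta^{\gamma_\theta}$, where $N\ge4$ is large in terms of $M$ and $\theta$. Then $4\eta\le\varepsilon$ and $\lambda_1\ge-\varepsilon/2$. It is enough to show that
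$$\operatorname{dist}(y^*,E_\varepsilon(x))\le\varepsilon/2.$$

This is clear if $y^*=0$. Otherwise $\lambda_1(x^*)=0$, and so $\varepsilon/2\le\alpha\le2\varepsilon$. If $\Delta=0$, then $y^*\in Y_\varepsilon(x)=\mathcal K$. If $\Delta>0$, then
$$0\le y_2^*\le2M\min\{1,(2\eta/\Delta)^2\}.\tag{16}$$
Indeed, if $x^*=0$, then $\Delta\le2\eta$. If $x^*\ne0$ has frame $\omega^*$, then $y_2^*=\frac12y_0^*\|\omega-\omega^*\|^2$ and $\|\omega-\omega^*\|\le4\eta/\Delta$.

Suppose first that $\Delta\le2^{-1-1/p}\varepsilon$. Then $\lambda_2<\varepsilon$ and $\delta\le(2\Delta/\varepsilon)^p\le\frac12$. By (15),
$$[y_1^*+2\delta y_2^*,\ y_2^*/(1-\delta),\ y_\perp^*]\in Y_\varepsilon(x).$$
By (16) and $p<2$, the distance from this point to $y^*$ is at most
$$2\delta y_2^*\le4M(4\eta/\varepsilon)^p.$$
This is at most $\varepsilon/2$ for large $N$, because $\varepsilon^{1+p}=N^{1+p}\eta^p$.

Now suppose that $\Delta>2^{-1-1/p}\varepsilon$. Then $\beta\ge c'\varepsilon/\Delta$, and (16) gives $y_2^*/\beta\le c''M\eta^2/\varepsilon^2$, with positive constants depending only on $\theta$. Since $\varepsilon^3\ge N^3\eta^2$, this is at most $\varepsilon/2$ for large $N$. The point $[y_1^*,y_2^*/\beta,y_\perp^*]$ then lies in $W_\varepsilon(x)$ and is within $\varepsilon/2$ of $y^*$. □

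The next lemma provides the descent directions. It uses Yuan's lemma [14]: if the maximum of two quadratic forms on $\mathbb R^n$ is everywhere nonnegative, then some convex combination of them is positive semidefinite.

**Lemma 5.3** *Let $F$ be a $C^1$ mapping satisfying (3), and put $h_\varepsilon(x)=\operatorname{dist}(F(x),E_\varepsilon(x))$. Suppose that $\lambda_1(x)\ge-\varepsilon$ and $h_\varepsilon(x)>0$. Then there is a curve $x(t)=x+td+o(t)$, defined for small $t\ge0$, such that $d\ne0$, $\lambda_1(x(t))\ge-\varepsilon$ and*
$$h_\varepsilon(x(t))\le h_\varepsilon(x)-\tfrac12\rho\|d\|t+o(t).$$

*Proof* If the distance is attained in $Y_\varepsilon(x)+2\varepsilon\mathbb B$, let $Q=Y_\varepsilon$. Otherwise let $Q=W_\varepsilon$. Let $y$ be the projection of $F(x)$ onto the closed convex set $Q(x)$, and put $v=y-F(x)\ne0$.

If $Q=Y_\varepsilon$, then $v$ lies in the dual cone of $Q(x)$ and $\langle v,y\rangle=0$. If $Q=W_\varepsilon$, then $\|y_\perp\|>\varepsilon$, since otherwise $y\in\mathbb R_+e_1+2\varepsilon\mathbb B$.

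When $\Delta=0$, choose the frame of $x$ so that $F(x)=[F_1,F_2,0]$ with $F_1\ge F_2$. Letting $\zeta\to\xi=x$ in (3) and applying Yuan's lemma, we find $w=(1,\tau\omega)$, with $|\tau|\le\theta$, such that
$$\langle d,L_wF'(x)d\rangle\ge\rho\|d\|^2\qquad\forall d.$$
Take $d=L_w^{-1}v$. Then
$$\langle v,F'(x)d\rangle\ge\rho\|d\|^2\ge\tfrac12\rho\|d\|\|v\|.$$
It therefore suffices to find $x(t)$ together with a curve $y(t)\in Q(x(t))$ such that
$$y(0)=y,\qquad\langle v,\dot y(0)\rangle\le0.\tag{17}$$
Indeed, the derivative of $\|y(t)-F(x(t))\|$ at $0$ is then at most $-\frac12\rho\|d\|$.

If $\lambda_1\le\varepsilon$, then $Q(x)+\mathbb R_+e_1\subset Q(x)$, so $v_1\ge0$ and $d_1\ge0$.

Suppose that $\Delta=0$, and take $x(t)=x+td$ and $y(t)=y$. If $\lambda_1>\varepsilon$, then $y=0$ and there is nothing more to check. Otherwise $y=\max\{F_1,0\}e_1$ and $d=[d_1,d_2,0]$ with $d_2>0$. If $y\ne0$, then $d_1=0$. Thus $\lambda_1(x(t))\ge\lambda_1$ and $y\in Y_\varepsilon(x(t))$, as required.

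From now on, $\Delta>0$. Let $x(t)$ have spectral values $\lambda_i+td_i$ and a smooth frame $\omega(t)$ with $\dot\omega(0)=2v_\perp/\Delta$. Then $\dot x(0)=d$, and $\lambda_1(x(t))\ge-\varepsilon$ for small $t$. Put $X=\|v_\perp\|^2$. At $t=0$, the coordinates of the fixed vector $v$ in the moving frame satisfy
$$\dot v_1=-\frac{2X}\Delta,\qquad\dot v_2=\frac{2X}\Delta,\qquad\dot X=\frac{2X(v_1-v_2)}\Delta.\tag{18}$$
In checking (17), we may multiply $v$ by a positive constant. There are four cases.

*(a) $Q=Y_\varepsilon$ and $y_2=0$.* Here $y=y_1e_1$, and we take $y(t)=y_1e_1(t)$. If $y_1>0$, then $v_1=0$, so $\lambda_1(x(t))=\lambda_1\le\varepsilon$ and $y(t)\in Y_\varepsilon(x(t))$. Since $\dot v_1\le0$, (17) holds.

*(b) $Q=Y_\varepsilon$, $y_2>0$ and $\delta=1$.* Here $y=y_2e+(y_1-y_2)e_1$ with $y_1\ge y_2$. Thus $\langle v,e\rangle=0$ and $v_2=-v_1\le0$, so $\lambda_2(x(t))\le\varepsilon$. The curve $y(t)=y_2e+(y_1-y_2)e_1(t)$ lies in $Y_\varepsilon(x(t))$, and (17) again follows from $\dot v_1\le0$.

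*(c) $Q=Y_\varepsilon$, $y_2>0$ and $\delta<1$.* Put
$$u(t)=\Lambda(t)^Tv=[v_1,\ v_2+\delta v_1,\ \sqrt{1-\delta}\,v_\perp].$$
The vectors $u(0)$ and $\Lambda^{-1}y$ are nonzero and complementary. Hence $\lambda_1(u(0))=0$ and $y=s\Lambda e_1(u(0))$ for some $s>0$, where $e_1(u)$ is the first spectral vector of $u$. Take $y(t)=s\Lambda(t)e_1(u(t))$. Then
$$\langle v,y(t)\rangle=\tfrac s2\lambda_1(u(t)),$$
so it suffices to show that
$$\det u=\det v+\delta(X+v_1^2)$$
has nonpositive derivative at $0$.

Since $y_2>0$, we have $v_1>0$, and we normalize $v_1=1$. The equation $\det u(0)=0$ gives $v_2=(1-\delta)X-\delta$, so $-1\le v_2\le X$. Because $\Delta\le\alpha$, $d_1\ge0$ and $p\le2(1+\tau)$,
$$\frac{\Delta\dot\delta}{\delta}=p\Big(d_2-d_1+\frac\Delta\alpha d_1\Big)\le2\max\{v_2,0\}.$$
As $\det v$ is constant, (18) yields
$$\frac\Delta\delta\,\frac{d}{dt}\det u\le2(X+1)\max\{v_2,0\}+2X(1-v_2)-4X.$$
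The right-hand side equals $2(v_2-X)$ if $v_2\ge0$, and $-2X(1+v_2)$ if $v_2<0$. Both are nonpositive.

*(d) $Q=W_\varepsilon$.* From $\|y_\perp\|>\varepsilon$ we get $\alpha>0$ and $0<y_2\le\varepsilon<\kappa y_1$. The optimality conditions for the projection give
$$v=s[\beta y_2,\ \beta y_1,\ -y_\perp]-s'e_2,\qquad s,s'\ge0,$$
with $\|y_\perp\|^2=\beta y_1y_2$ if $s>0$.

If $s=0$, then the frame and $\alpha$ can be kept fixed, while $\Delta$ decreases. Hence $\beta$ increases, and $y(t)=y$ works.

If $s>0$, normalize $s=1$, so that $X=\beta y_1y_2$. In the moving frame, take
$$y(t)=\Big[y_1,\ y_2,\ -\sqrt{\beta(t)y_1y_2}\;\frac{v_\perp(t)}{\|v_\perp(t)\|}\Big]\in W_\varepsilon(x(t)).$$
By (18),
$$\langle v,\dot y(0)\rangle=\frac X\Delta\Big(y_2-y_1+v_2-v_1-\frac{\Delta\dot\beta}{2\beta}\Big).\tag{19}$$
Using $v_1=\beta y_2$, $v_2\le\kappa y_1$ and $\beta\Delta/\alpha\le\kappa$, we obtain
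$$-\frac{\Delta\dot\beta}\beta=\frac{\Delta d_1}\alpha+\frac{\Delta(d_2-2d_1)}{\alpha+\Delta}\le\frac{\kappa(y_2+y_1)}{1-\theta}\le\frac{y_1}2.$$
The bracket in (19) is thus at most $(2\kappa-\frac34)y_1<0$. □

**Theorem 5.1** *Let $n\ge3$ and $0<\theta<1$. Then $\psi_\theta:=g^{1/\gamma_\theta}$ is a $\theta$-reliable merit function with exponent $\gamma_\theta$, and no $\theta$-reliable merit function has a larger exponent. If $F$ is Lipschitz and has the uniform $P^*_\theta$-property, then $f=\psi_\theta(\cdot,F(\cdot))$ has bounded level sets and, for some $c$,*
$$\|\zeta-\zeta^*\|\le c\,f(\zeta)^{\gamma_\theta}\qquad\forall\zeta\in\mathbb R^n.$$

*Proof* By Lemmas 5.1 and 5.2, $\psi_\theta$ is a merit function with exponent $\gamma_\theta$. Theorem 4.1 excludes larger exponents. The last assertion follows from Lemma 5.2 and Proposition 2.1. It remains to prove reliability.

Let $F$ be a $C^1$ mapping satisfying (3). Suppose that $x$ minimizes $g(\cdot,F(\cdot))$ on a closed ball $U$ centered at $x$, with value $\varepsilon>0$. For $s<1$ close to $1$, put
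$$D_s=\{\zeta\in U\mid\lambda_1(\zeta)\ge-s\varepsilon\}.$$
By minimality, $h_{s\varepsilon}>s\varepsilon$ on $D_s$. On the other hand, $(sx,sF(x))\in\Sigma_{s\varepsilon}$. Hence $sx\in D_s$ and
$$h_{s\varepsilon}(sx)\le s\varepsilon+\|F(sx)-sF(x)\|=s\varepsilon+o(1)\qquad(s\uparrow1).$$

By Lemma 5.1, the function $h_{s\varepsilon}(\zeta)+\frac\rho4\|\zeta-sx\|$ is lower semicontinuous, so it has a minimizer $x_s$ on $D_s$. The two estimates above give $\|x_s-sx\|\to0$. Thus $x_s\in\operatorname{int}U$ for $s$ close to $1$. Lemma 5.3 then provides a curve in $D_s$, starting at $x_s$, along which this function falls below its minimum. This is a contradiction. □

**Corollary 5.1** *Let $n\ge3$. A $\theta$-reliable merit function exists if and only if $0\le\theta<1$. The uniform $P^*_\theta$-properties, $0\le\theta\le1$, are pairwise inequivalent.*

*Proof* The first claim follows from Theorems 3.1 and 5.1, since $\theta$-reliability implies $0$-reliability. If $0<\theta<\theta'\le1$, then $\psi_\theta$ is $\theta$-reliable, but by Theorems 3.1 and 4.1 it is not $\theta'$-reliable. So the two classes differ. The case $\theta=0$ follows because the classes are nested. □

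## 6 Final Remarks

Corollary 5.1 answers the question in [9, Sect. 5] about conditions between strong monotonicity and the uniform $P^*$-property. For a second-order cone with $n\ge3$, the full picture is as follows. The first row is known from [2, 13].

| Condition on $F$ | Reliable merit function | Best exponent |
|---|---|---|
| strong monotonicity | $\psi_{\rm FB}^{1/2}$ | $1$ |
| uniform $P^*_\theta$, $0<\theta<1$ | $\psi_\theta$ | $(2-2\theta)/(3-2\theta)$ |
| uniform $P^*$ | none | — |

The obstruction comes from the form (1) of the reformulation. By Proposition 2.1, the function $\|F(z_+)+z-z_+\|$ has bounded level sets and exactly one local minimizer for every mapping with the uniform $P^*$-property, and this minimizer gives the solution. On this class, the normal map therefore succeeds where every continuous function of $(\zeta,F(\zeta))$ fails.

Our negative results concern one $\psi$ used for a whole class of mappings. They do not exclude merit functions tuned to a known modulus $\rho$ or a known Lipschitz constant. We also leave open whether the exponent $\gamma_\theta$ can be attained by a power of a continuously differentiable merit function whose stationary points are all solutions.
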